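# What the nonparametric EM algorithm estimates when an individual treatment rule is partially implemented

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an individualized treatment rule (ITR) is followed for some unidentified patients, its effect can be estimated by fitting a mixture of experts to the prescriptions with an EM algorithm. If the two logistic networks of this mixture are replaced by nonparametric learners, the mixture is no longer identified, yet the algorithm still returns a number. We determine this number for learners that take local averages with common weights. On any connected sample, the algorithm has the same limit from every initialization, and it finds implementation if and only if an explicit spectral radius exceeds one. In large samples, with kernel bandwidth $h$, the $m$-th iterate approaches the solution of a heat equation at time $mh^2$. The boundary values of this equation come from the jump of the propensity score at the ITR's decision boundary. Stopped at any fixed tolerance, the algorithm asymptotically returns its initialization. From a neutral start, it credits the ITR with two thirds of the prescriptions that agree with it, even if nobody implemented it. Run to convergence, it returns a weighted harmonic extension of the boundary values. When the logistic mixture is true, this limit is wrong unless both networks are constant, and the estimated effects can have the wrong sign.

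## 1 Introduction

Medical records show whether a prescription agrees with a guideline. They seldom show whether the guideline was the reason for it. Grolleau, Petit and Porcher [1] therefore treat the implementation of an ITR as a latent variable. They write the propensity score as a mixture of two experts, the known ITR and the unknown usual care, weighted by an unknown gating network. For logistic networks, they prove identifiability and give an EM algorithm. They also note that its M-step can be carried out by nonparametric learners, at the price of losing the usual convergence argument.

An analyst who distrusts logistic models will want to use this option, which raises a question: *what does the algorithm then estimate?* The likelihood gives no answer, since infinitely many pairs of networks fit the data equally well. The answer has to come from the dynamics of the algorithm.

We describe these dynamics when both networks are fitted by the same local average. Away from the decision boundary, an EM cycle simply averages the posterior probabilities of implementation among patients whose treatment agrees with the ITR. At the boundary, the two sides interact nonlinearly, which forces these probabilities to their true values. Information then diffuses from the boundary to the rest of the covariate space. This picture yields global convergence in finite samples and the large-sample limit at every stopping time.

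Smoothing steps in EM algorithms go back to Silverman et al. [2], and kernel M-steps are used for mixtures of regressions [3,4]. The guarantees that we know of are ascent properties or asymptotic expansions in identified models [4,5]. EM with flexible learners has also been proposed for positive and unlabeled data [6] and for compliance in randomized trials [7]. That a jump in the propensity score measures compliance is familiar from regression discontinuity designs [8]. The closest mathematical work is on label propagation [9]: Calder, Slepčev and Thorpe [10] prove its convergence to a weighted Dirichlet problem when labels are supplied on a smooth region. In our problem no label is ever observed, and the boundary condition has to be derived. We also cover all iteration counts, and nonsmooth decision boundaries that reach the edge of the covariate space. We borrow the theory of concave monotone maps [11], threshold arguments for epidemics [12], and the comparison method for monotone schemes [10,13]. To our knowledge, neither the convergence nor the limit of this EM algorithm has been established before.

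Section 2 recalls the model and specifies the algorithm. Section 3 states the results and ends with an example, and Section 4 discusses their scope. Proofs are collected in the supplementary material.

## 2 Setup and evaluation metrics

### 2.1 Probability model and estimands

We observe independent copies $(X_i,A_i,Y_i)_{1\le i\le n}$ of covariates $X\in\mathcal X$, a binary treatment $A$ and an outcome $Y$. The ITR $r:\mathcal X\to\{0,1\}$ is known. The indicator $S$ of its implementation is not recorded. Write $\rho(x)=\mathbb E[S\mid X=x]$ for the gating network and $\pi(x)=\mathbb E[A\mid X=x]$ for the propensity score. Let $\pi^{s=0}$ be the propensity score under usual care, $\mu_0,\mu_1$ the treatment-specific prognostic functions, and $\tau=\mu_1-\mu_0$.

We keep the causal assumptions of [1]. They give $\mathbb E[Y\mid X]=\mu_0(X)+\pi(X)\tau(X)$ and

$$\pi=\rho r+(1-\rho)\pi^{s=0}.\tag{1}$$

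The Average Rule Effect (ARE) $\Delta$ compares full implementation with none. The Maximal Implementation Gain $\Gamma$ compares full with current implementation, and the Average Implementation Effect (AIE) $\Lambda$ compares current implementation with none. Omitting the argument $X$, they satisfy

$$\Delta=\mathbb E[(r-\pi^{s=0})\tau]=\mathbb E\Big[\frac{(r-\pi)\tau}{1-\rho}\Big],\qquad \Gamma=\mathbb E[(r-\pi)\tau],\qquad \Lambda=\Delta-\Gamma .$$

A patient is *concordant* if $A=r(X)$. Define

$$c_1=\rho+(1-\rho)\pi^{s=0},\qquad c_0=\rho+(1-\rho)(1-\pi^{s=0}),\qquad \omega_a=\rho/c_a .$$

Then $c(x)=c_{r(x)}(x)$ is the probability of concordance, and $\omega_{r(x)}(x)$ is the probability that a concordant prescription came from the ITR. Every function $\tilde\rho$ with $0\le\tilde\rho\le c$ solves (1) for some usual care. Without further restrictions, the ARE and AIE are therefore not identified.

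### 2.2 The EM procedure with nonparametric networks

Let $K_{ij}\ge0$ be smoothing weights with $K_{ii}>0$, held fixed during the iterations. Kernels, nearest neighbors, and trees or forests with frozen partitions all provide such weights. Let $C$ be the set of concordant patients, and let $w_i$ denote the current posterior probability that $S_i=1$. Necessarily $w_i=0$ for $i\notin C$.

**Algorithm 1.** Start from $w_i^{(0)}=\phi_{A_i}(X_i)\in(0,1)$ for $i\in C$. For $m=0,1,\dots$, alternate two steps.

*M-step.* Fit $\rho$ and $\pi^{s=0}$ at each $X_i$ by

$$\hat\rho_i=\frac{\sum_jK_{ij}w_j^{(m)}}{\sum_jK_{ij}},\qquad \hat p_i=\frac{\sum_jK_{ij}(1-w_j^{(m)})A_j}{\sum_jK_{ij}(1-w_j^{(m)})}.$$

*E-step.* For $i\in C$, set

$$w_i^{(m+1)}=\frac{\hat\rho_i}{\hat\rho_i+(1-\hat\rho_i)\,\hat p_i^{A_i}(1-\hat p_i)^{1-A_i}} .$$

This is the algorithm of [1] with local averages in place of its two logistic regressions. The initialization of [1] sets the gate to $1/2$ and the expert to $\operatorname{expit}(\zeta_{\rm in}^Tx)$, so that

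$$\phi_a(x)=\big[1+\operatorname{expit}\{(2a-1)\zeta_{\rm in}^Tx\}\big]^{-1}.$$

We call $\zeta_{\rm in}=0$ the *neutral start*. It gives $\phi_a\equiv2/3$.

Given outcome regressions $\hat\mu_0,\hat\mu_1$ and $\hat\tau=\hat\mu_1-\hat\mu_0$, the estimators of [1] at iteration $m$ are

$$\widehat\Delta^{(m)}=\frac1n\sum_i\{r(X_i)-\hat p_i\}\hat\tau(X_i),\qquad \widehat\Lambda^{(m)}=\frac1n\sum_i\{Y_i-\hat\mu_0(X_i)-\hat p_i\hat\tau(X_i)\}.$$

## 3 Inference

### 3.1 Finite samples

For $i,j\in C$, put

$$N_i=\sum_{l:A_l=A_i}K_{il},\qquad M_{ij}=K_{ij}/N_i,\qquad M^\times_{ij}=M_{ij}\mathbf 1\{A_j\ne A_i\},$$

where $l$ ranges over all patients. The next lemma underlies all our results. It is proved, along with Theorem 1, in Appendix A.

**Lemma 1.** *The iterates satisfy $w^{(m+1)}=T(w^{(m)})$, where*

$$T(w)_i=\frac{(Mw)_i}{1+(M^\times w)_i}.$$

*The map $T$ sends $[0,1]^C$ to itself, and $w\le w'$ implies $T(w)\le T(w')$.*

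If all neighbors of patient $i$ receive the same recommendation as $i$, then $T(w)_i$ is a weighted mean of $w_j$ over the concordant neighbors. Only patients near the decision boundary do anything other than average.

**Theorem 1.** *(i) Suppose that $M$ is irreducible and that both treatments occur in $C$. Let $\mathcal R$ be the spectral radius of $M$. Then $w^{(m)}$ converges to a limit $w^{(\infty)}$ that does not depend on the initialization. If $\mathcal R\le1$, this limit is zero. If $\mathcal R>1$, it is the unique nonzero fixed point of $T$, and all its coordinates are positive.*

*(ii) If $K_{ij}>0$ whenever $K_{ji}>0$, then $w^{(m)}$ converges for every data set and every initialization.*

With constant weights, for instance, $\mathcal R$ is the sensitivity plus the specificity of $r(X)$ as a predictor of $A$. The limiting $\hat\rho$ is then the positive part of the difference in treatment rates between the two recommendations.

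### 3.2 Large samples

Let $G_a$ be the interior of $\{r=a\}$ relative to $\mathcal X$. The *decision boundary* is $\mathcal B=\mathcal X\setminus(G_0\cup G_1)$, and $b(x)$ is the distance from $x$ to $\mathcal B$.

**Assumption 1 (smooth population).** The set $\mathcal X$ is the closure of a bounded connected open subset of $\mathbb R^d$ with $C^\infty$ boundary and outer normal $\nu$. The density $f$ of $X$ is positive on $\mathcal X$. The functions $f,\rho,\pi^{s=0}$ are $C^2$ on $\mathcal X$, and $0<\pi^{s=0}<1$. Either $0<\rho<1$ on $\mathcal X$, or $\rho\equiv0$.

**Assumption 2 (two-sided boundary).** The set $\mathcal B$ is nonempty and, for all $x\in\mathcal B$ and $a\in\{0,1\}$,

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-d}\operatorname{vol}\{y\in G_a:|y-x|\le\varepsilon\}>0 .$$

This covers linear thresholds and decision trees in general position. By Lebesgue's density theorem, it implies that $\mathcal B$ has measure zero.

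**Assumption 3 (kernel smoother).** The weights are $K_{ij}=k(|X_i-X_j|/h)$. The kernel $k$ is bounded, continuous and positive on $[0,1)$, and zero beyond, with $\int_{\mathbb R^d}k(|u|)\,du=1$. The bandwidth satisfies $h\to0$ and $nh^{d+2}/\log n\to\infty$. The functions $\phi_a:\mathcal X\to(0,1)$ are fixed and continuous.

A random initialization is covered by conditioning on $\zeta_{\rm in}$. Put

$$\kappa=\int_{\mathbb R^d} u_1^2k(|u|)\,du,\qquad g_a=fc_a,\qquad \mathcal L_av=\frac{\kappa}{2g_a^2}\operatorname{div}(g_a^2\nabla v).$$

On $G_a$, the function $g_a$ is the unnormalized density of concordant patients. Let $Z$ be the diffusion with generator $\mathcal L_a$, normally reflected at $\partial\mathcal X$, and let $\sigma$ be its first hitting time of $\mathcal B$. For $x\in\overline{G_a}$, define

$$W_a(t,x)=\mathbf E_x\big[\omega_a(Z_\sigma)\mathbf 1\{\sigma\le t\}+\phi_a(Z_t)\mathbf 1\{\sigma>t\}\big],\qquad W_a(\infty,x)=\mathbf E_x[\omega_a(Z_\sigma)] .$$

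This is the probabilistic solution of the heat equation

$$\partial_tW_a=\mathcal L_aW_a\ \text{ in }G_a,\qquad W_a=\omega_a\ \text{ on }\mathcal B,\qquad \partial_\nu W_a=0\ \text{ on }G_a\cap\partial\mathcal X,\qquad W_a(0,\cdot)=\phi_a .$$

The boundary values are observable. If $\pi_+$ and $\pi_-$ are the limits of $\pi$ from $G_1$ and $G_0$, then on $\mathcal B$

$$\omega_1=\frac{\pi_+-\pi_-}{\pi_+},\qquad\omega_0=\frac{\pi_+-\pi_-}{1-\pi_-}.$$

Our main result, proved in Appendices B to D, describes the whole trajectory of the algorithm.

**Theorem 2.** *Under Assumptions 1–3, for every $\varepsilon_0>0$,*

$$\sup\Big\{\big|w_i^{(m)}-W_{A_i}(mh^2,X_i)\big|\ :\ i\in C,\ 0\le m\le\infty,\ mh^2+b(X_i)\ge\varepsilon_0\Big\}\to0$$

*in probability.*

The restriction involving $\varepsilon_0$ only removes early iterations near $\mathcal B$, where the initial and boundary values may disagree.

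### 3.3 Average rule effect and average implementation effect

For $t\in[0,\infty]$, define

$$\rho_t(x)=c(x)W_{r(x)}(t,x),\qquad \Delta_t=\mathbb E\Big[\frac{(r-\pi)\tau}{1-\rho_t}\Big].$$

In this subsection, Assumptions 1–3 hold, $Y$ is integrable, the $\mu_a$ are bounded, and $n^{-1}\sum_i|\hat\mu_a(X_i)-\mu_a(X_i)|\to0$ in probability. Appendix E contains the proofs.

**Corollary 1 (every stopping time).** *Uniformly in $0\le m\le\infty$, the quantities*

$$\frac1n\sum_i|\hat\rho_i-\rho_{mh^2}(X_i)|,\qquad \widehat\Delta^{(m)}-\Delta_{mh^2},\qquad \widehat\Lambda^{(m)}-(\Delta_{mh^2}-\Gamma)$$

*tend to zero in probability.*

Since $0\le\rho_t\le c$, each $\rho_t$ reproduces the observed propensity score exactly. The limiting fit is thus perfect all along the trajectory and cannot guide the choice of $m$.

**Corollary 2 (fixed tolerance).** *Let $\hat m$ be the first $m$ with $\max_i|w_i^{(m+1)}-w_i^{(m)}|\le\mathrm{tol}$, for a fixed $\mathrm{tol}>0$. Then $\hat mh^2\to0$ and $\widehat\Delta^{(\hat m)}\to\Delta_0$ in probability. From the neutral start, the fitted gating network converges, in the sense of Corollary 1, to*

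$$\rho_0(x)=\tfrac23\,\mathbb P\{A=r(X)\mid X=x\}.$$

This holds whatever the true implementation is, including $\rho\equiv0$. Running the algorithm to convergence removes the dependence on the start, but generally not the bias.

**Corollary 3 (exact convergence).** *(i) We have $\rho_\infty=\rho$ almost everywhere if and only if, for $a=0,1$,*

$$\mathcal L_a\omega_a=0\ \text{ in }G_a,\qquad \partial_\nu\omega_a=0\ \text{ on }G_a\cap\partial\mathcal X.\tag{2}$$

*Otherwise, $\Delta_\infty-\Delta$ is a nonzero linear functional of $\tau$, and it is the asymptotic bias of both estimators.*

*(ii) Suppose that $\rho(x)=\operatorname{expit}(\gamma_0+\gamma^Tx)$ and $\pi^{s=0}(x)=\operatorname{expit}(\zeta_0+\zeta^Tx)$, and that $\mathcal B\cap\partial\mathcal X$ is nowhere dense in $\partial\mathcal X$. Then (2) holds if and only if $\gamma=\zeta=0$.*

Condition (2) is the identifying assumption that the algorithm makes implicitly. It holds when $\rho\equiv0$, so the converged algorithm does recognize an unused ITR. By part (ii), it fails for every nonconstant member of the logistic model, which is the model known to be identified [1].

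### 3.4 Illustrative example

Let $X$ be uniform on $[-1,1]$, with $r(x)=\mathbf 1\{x>0\}$, $\pi^{s=0}=1/2$ and $\rho(x)=\operatorname{expit}(3x)$. Let $Y$ indicate death, and let $\tau=-0.3$ for $x>0$ and $\tau=-0.2$ for $x\le0$. Then $\Delta=-0.025$, $\Gamma\approx0.023$ and $\Lambda\approx-0.048$, so the ITR saves lives.

Here $\omega_0(0)=\omega_1(0)=2/3$. From the neutral start, $W_a\equiv2/3$ at all times, and

$$\frac{|r(x)-\pi(x)|}{1-\rho_t(x)}=\frac{3}{2(2+e^{3x})}.$$

The integrals of this function over $[0,1]$ and $[-1,0]$ are

$$\tfrac34\Big(1-\tfrac13\log\tfrac{2+e^3}{3}\Big)\approx0.251\qquad\text{and}\qquad\tfrac34\Big(1+\tfrac13\log\tfrac{2+e^{-3}}{3}\Big)\approx0.655 .$$

Whatever the stopping rule, the estimated ARE therefore converges to about $+0.028$ and the estimated AIE to about $+0.005$. Both have the wrong sign.

## 4 Discussion

With local averages, the EM algorithm for a partially implemented ITR recovers its convergence guarantee. The information it extracts about implementation, however, comes from the decision boundary alone. Elsewhere it reports either its initialization or a harmonic extrapolation. Moving to such networks replaces the logistic assumption by condition (2), which involves the covariate density and has no evident clinical meaning. Estimates obtained in this way call for a sensitivity analysis on $\rho$ away from the boundary. These conclusions do not affect the parametric estimators of [1], or the estimation of $\Gamma$.

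Our results have limitations. The two networks must share fixed nonnegative weights. Different covariate sets, different bandwidths, local polynomials and learners that are refitted adaptively are not covered, because Lemma 1 may fail for them. Theorem 1 allows discrete covariates, but Theorem 2 does not. Finally, Theorem 2 gives no rate of convergence, and we report no simulations.

# Supplementary material

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Multiply the numerator and denominator of the E-step by $\sum_jK_{ij}$. The numerator becomes $\sum_{j\in C}K_{ij}w_j=N_i(Mw)_i$. The denominator becomes

$$\sum_{j\in C}K_{ij}w_j+\sum_{j:A_j=A_i}K_{ij}(1-w_j)=N_i\{1+(M^\times w)_i\}.$$

This gives the formula for $T$. It also shows that $T$ preserves $[0,1]^C$ and, since $K_{ii}>0$, $(0,1)^C$. For any real $z$,

$$T(w)_i-z\quad\text{has the sign of}\quad\sum_{j\in C}(M_{ij}-zM_{ij}^\times)w_j-z.\tag{A1}$$

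The coefficients $M_{ij}-zM^\times_{ij}$ are nonnegative when $z\le1$. Taking $z=T(w')_i$ proves monotonicity. ∎

*Proof of Theorem 1.* (i) The hypotheses imply $M^\times\neq0$. At a fixed point, $w_i=0$ forces $w_j=0$ whenever $M_{ij}>0$. Every nonzero fixed point is therefore positive. By monotonicity, $T^m(\mathbf 1)$ decreases to a fixed point $\bar w$, and $w^{(m)}\le T^m(\mathbf 1)$.

Suppose that $\mathcal R\le1$, and let $\ell>0$ be a left Perron vector of $M$. The fixed-point equation gives

$$\sum_i\ell_i\bar w_i(M^\times\bar w)_i=(\mathcal R-1)\ell^T\bar w\le0 .$$

This is impossible for positive $\bar w$. Hence $\bar w=0$ and $w^{(m)}\to0$.

Suppose that $\mathcal R>1$, and let $v>0$ be a right Perron vector. For small $\varepsilon$, we have $\varepsilon v\le w^{(0)}$ and

$$T(\varepsilon v)_i=\frac{\varepsilon\mathcal Rv_i}{1+\varepsilon(M^\times v)_i}\ge\varepsilon v_i .$$

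So $T^m(\varepsilon v)$ increases to a positive fixed point, and $T^m(\varepsilon v)\le w^{(m)}\le T^m(\mathbf 1)$. It remains to prove uniqueness.

Let $w,w'$ be positive fixed points, and suppose that $\lambda=\min_iw_i/w_i'<1$. At an index $i$ attaining this minimum,

$$\lambda w_i'=T(w)_i\ge T(\lambda w')_i\ge\lambda T(w')_i=\lambda w_i' .$$

The second inequality is strict unless row $i$ of $M^\times$ vanishes. That row therefore vanishes, and $\{M(w-\lambda w')\}_i=0$. Thus every $j$ with $M_{ij}>0$ also attains the minimum. By irreducibility all indices do, so $M^\times=0$, a contradiction. Hence $w\ge w'$, and by symmetry $w=w'$.

(ii) The set $C$ splits into irreducible blocks that evolve separately. The proof of (i) applies to any block containing both treatments. On any other block, $T$ is multiplication by an irreducible substochastic matrix with positive diagonal, and the powers of such a matrix converge. ∎

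## B A comparison result for the EM iterates

Fix a horizon $\bar t<\infty$. Call a function on $[0,\bar t]\times\mathcal X$ *regular* if it lies in the parabolic Hölder space $C^{1+\alpha/2,\,2+\alpha}$ with $\alpha=1/2$. We extend such functions to a neighborhood of $\mathcal X$ when using Taylor's formula.

Assumption 2 gives $\overline{G_a}=G_a\cup\mathcal B$. By compactness, points $x\in G_0$ and $y\in G_1$ with $|x-y|\le h$ lie within $o(1)$ of $\mathcal B$, uniformly.

For a pair of functions $V=(V_0,V_1)$, write $V_i^m=V_{A_i}(mh^2,X_i)$ for $i\in C$, and

$$F_a=(1-V_a)\,c_{1-a}V_{1-a}-(c_a-\rho)V_a .$$

The function $F_a$ measures the effect of neighbors across the boundary. Direct substitution shows that

$$V_0=\lambda/c_0,\quad V_1=\lambda/c_1\qquad\Longrightarrow\qquad F_a=\lambda(\rho-\lambda)/c_a.\tag{B1}$$

A positive trial value $\lambda$ of the implementation probability is thus pushed towards the true value $\rho$.

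**Lemma B.** *Let $V_0,V_1$ be regular. Suppose that, for $a=0,1$ and all $t\in[0,\bar t]$:*

- *(a) $\partial_tV_a>\mathcal L_aV_a$ on $\overline{G_a}$;*
- *(b) $\partial_\nu V_a>0$ on $\partial\mathcal X$;*
- *(c) $F_a<0$ on $\mathcal B$.*

*Then, with probability tending to one, $T^m(w)\le V^m$ for all $m\le\bar th^{-2}$ and all $w\in[0,1]^C$ with $w\le V^0$.*

*Suppose instead that (a) and (b) are reversed, that $V_a\le1$ on $\overline{G_a}$, and that either $F_a>0$ or $V_a<0$ throughout $[0,\bar t]\times\mathcal B$. Then the same statement holds with $w\ge V^0$ and $T^m(w)\ge V^m$.*

*Proof.* Below, $\delta$ denotes positive constants. All error terms are uniform in the patient and the iteration.

*Step 1: reduction to a sum.* Condition on $i\in C$, $A_i=a$ and $X_i=x\in G_a$. Let $t=mh^2\le\bar t-h^2$, $z=V_a(t+h^2,x)$ and $k_h(u)=h^{-d}k(|u|/h)$. Define

$$D_{i,m}=\frac{N_i}{nh^d}\Big\{\sum_{j\in C}(M_{ij}-zM^\times_{ij})V_j^m-z\Big\}=\frac1n\sum_{j=1}^nk_h(X_j-x)\,\xi_j,$$

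where

$$\xi_j=\begin{cases}V_a(t,X_j)-z&\text{if }r(X_j)=a,\ A_j=a,\\ 0&\text{if }r(X_j)=a,\ A_j\ne a,\\ -z&\text{if }r(X_j)\ne a,\ A_j=a,\\ (1-z)V_{1-a}(t,X_j)&\text{if }r(X_j)\ne a,\ A_j\ne a.\end{cases}$$

It suffices to show that all $D_{i,m}$ are negative. Indeed, suppose that $T^m(w)\le V^m$. If $z\le1$, then (A1) gives $T^{m+1}(w)_i\le z$. If $z>1$, this inequality is trivial. The claim follows by induction.

*Step 2: the mean.* On $G_{1-a}$, treatment $a$ has probability $1-c_{1-a}=c_a-\rho$. Also $z=V_a(t,y)+O(h)$ for $|y-x|\le h$. Hence, for $j\neq i$,

$$\mathbb E[k_h(X_j-x)\xi_j]=I+\int_{G_{1-a}}k_h(y-x)f(y)\{F_a(t,y)+O(h)\}\,dy,\tag{B2}$$

where

$$I=\int_{\mathcal X}k_h(y-x)g_a(y)\{V_a(t,y)-z\}\,dy .$$

Let $\beta=\int_{G_{1-a}}k_h(y-x)\,dy$. By (c), the last integral in (B2) is at most $-\delta\beta$ for small $h$.

To bound $I$, put $v=V_a(t,\cdot)$ and $H(y)=\frac12g_a(y)\{\nabla v(x)+\nabla v(y)\}$. For $|y-x|\le h$, Taylor's formula gives

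$$g_a(y)\{v(y)-z\}=H(y)\cdot(y-x)-h^2g_a(x)\,\partial_tV_a(t,x)+o(h^2),$$

$$\operatorname{div}H(y)=\kappa^{-1}g_a(x)\mathcal L_av(x)+o(1).$$

Let $\bar k(q)=\int_q^\infty uk(u)\,du$ and $\bar k_h(u)=h^{-d}\bar k(|u|/h)$. Then $uk_h(u)=-h^2\nabla\bar k_h(u)$ and $\int_{\mathbb R^d}\bar k_h=\kappa$. With the kernels centered at $x$, the divergence theorem yields

$$\frac I{h^2}=g_a(x)\Big\{\frac{\mathcal L_aV_a(t,x)}{\kappa}\int_{\mathcal X}\bar k_h-\partial_tV_a(t,x)\int_{\mathcal X}k_h\Big\}-\int_{\partial\mathcal X}\bar k_h\,H\cdot\nu+o(1).$$

By (b), $H\cdot\nu\ge\delta$ at the points of $\partial\mathcal X$ within $h$ of $x$. Fix a small $\eta>0$ and distinguish two cases.

- If $x$ is at distance at least $(1-\eta)h$ from $\partial\mathcal X$, the two integrals over $\mathcal X$ equal $\kappa+O(\eta)$ and $1+O(\eta)$. By (a), the first term is then at most $-\delta$. The surface integral is nonnegative.
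- Otherwise, $\bar k_h\ge h^{-d}\bar k(1-\eta/2)>0$ on a piece of $\partial\mathcal X$ whose area is at least of order $(\eta h)^{d-1}$. The surface integral is then at least of order $1/h$, while the first term is bounded.

In both cases $I\le-\delta h^2$. The mean in (B2) is therefore at most $-\delta(h^2+\beta)$.

*Step 3: fluctuations.* Among neighbors of $x$, we have $\xi_j=O(h)$ if $X_j\in G_a$, and $\xi_j=O(1)$ otherwise. So $k_h(X_j-x)\xi_j$ is $O(h^{-d})$ and has variance $O\{h^{-d}(h^2+\beta)\}$. The term $j=i$ contributes $O\{h^2/(nh^d)\}=o(h^2)$ to $D_{i,m}$. Bernstein's inequality gives

$$\mathbb P(D_{i,m}\ge0\mid X_i,A_i)\le\exp\{-\delta nh^d(h^2+\beta)\}\le\exp(-\delta nh^{d+2}).$$

There are $O(nh^{-2})=O(n^2)$ pairs $(i,m)$. A union bound and Assumption 3 prove the first statement.

For the second statement, $z\le1$, so (A1) always applies. If $F_a>0$ on $\mathcal B$, reverse the signs above. If $V_a<0$ on $\mathcal B$, then $z<0$ whenever $\beta>0$ and $h$ is small, and the required inequality is trivial. When $\beta=0$, the last integral in (B2) is absent and the reversed argument applies. ∎

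## C Smooth approximation of the limit

We use three standard facts about $\mathcal L_a$ and $Z$.

**(F1)** [14] The process $Z$ is strong Markov with continuous paths, and its law depends continuously on the starting point. For every $\varepsilon>0$, $\sup_x\mathbf P_x(\sup_{u\le\eta}|Z_u-x|>\varepsilon)\to0$ as $\eta\downarrow0$. For $v\in C^2(\mathcal X)$,

$$v(Z_t)-\int_0^t\mathcal L_av(Z_u)\,du+\int_0^t\partial_\nu v(Z_u)\,d\ell_u$$

is a martingale. The local time $\ell$ increases only when $Z\in\partial\mathcal X$, a set of times of measure zero. It increases immediately if $Z$ starts on $\partial\mathcal X$.

**(F2)** [15] The process has a transition density $p_u(x,y)$. For some $\delta>0$, we have $p_1\ge\delta$ everywhere, and $p_u(x,y)\ge\delta u^{-d/2}$ when $|x-y|^2\le u\le1$.

**(F3)** [16, Theorem IV.5.3] Let $\chi$ and $\Psi$ be Lipschitz. The problem $\partial_tU=\mathcal L_aU-\chi U+\Psi$, with $\partial_\nu U=0$ on $\partial\mathcal X$, has a regular solution for every smooth initial value whose normal derivative is zero.

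For a continuous function $\Phi$ on $[0,\bar t]\times\mathcal X$, define

$$U^\Phi(t,x)=\mathbf E_x\,\Phi(t-t\wedge\sigma,\,Z_{t\wedge\sigma}).$$

It depends only on the values of $\Phi$ on $[0,\bar t]\times\mathcal B$ and on $\{0\}\times\mathcal X$.

**Lemma C.** *On $[0,\bar t]\times\overline{G_a}$, the function $U^\Phi$ is a uniform limit of regular functions $U$ that satisfy $\partial_tU=\mathcal L_aU$ on $\overline{G_a}$ and $\partial_\nu U=0$ on $\partial\mathcal X$. In particular, it is continuous there.*

*Proof.* By the Stone–Weierstrass theorem, we may assume that $\Phi$ is smooth with $\partial_\nu\Phi=0$. Let $\chi(x)=\operatorname{dist}(x,\overline{G_a})$, which is positive exactly on $G_{1-a}$. For $J>0$, (F3) gives a regular solution of

$$\partial_tU_J=\mathcal L_aU_J+J\chi(\Phi-U_J),\qquad\partial_\nu U_J=0,\qquad U_J(0,\cdot)=\Phi(0,\cdot).$$

It satisfies the required equations, because $\chi=0$ on $\overline{G_a}$. By the Feynman–Kac formula,

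$$U_J(t,x)=\mathbf E_x\,\Phi(t-t\wedge\sigma_J,\,Z_{t\wedge\sigma_J}),$$

where $\sigma_J$ is the first time at which $J\int_0^u\chi(Z_{u'})\,du'$ exceeds an independent standard exponential variable. From a starting point in $\overline{G_a}$, we have $\sigma_J\ge\sigma$.

Let $y\in\mathcal B$. Assumption 2 and (F2) give $\liminf_{u\downarrow0}\mathbf P_y(Z_u\in G_{1-a})>0$. By Blumenthal's zero–one law, $Z$ almost surely visits the open set $G_{1-a}$ at arbitrarily small times. Hence, for each $\eta>0$, the continuous functions

$$y\mapsto\mathbf E_y\exp\Big\{-J\int_0^\eta\chi(Z_u)\,du\Big\}$$

decrease to zero on $\mathcal B$ as $J\to\infty$. By Dini's theorem, the convergence is uniform. The strong Markov property now gives $\sup_{x\in\overline{G_a}}\mathbf P_x(\sigma_J>\sigma+\eta)\to0$. Together with (F1) and the uniform continuity of $\Phi$, this proves that $U_J\to U^\Phi$ uniformly. ∎

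## D Proof of Theorem 2

*Step 1: bounded times.* In this step we allow $0<\phi_a\le1$. Let

$$\mathcal K_a=\{(t,x)\in[0,\bar t]\times\overline{G_a}:t+b(x)\ge\varepsilon_0\},\qquad\theta(t,x)=\big[1-\{t+b(x)\}/\eta\big]_+ .$$

As $\eta\downarrow0$, the function $U^\theta(t,x)$ decreases to $\mathbf P_x(\sigma\ge t,\ Z_t\in\mathcal B)$. This limit vanishes on $\mathcal K_a$, because $\mathcal B$ is a null set and $Z_t$ has a density for $t>0$. By Lemma C and Dini's theorem, for any $\varepsilon>0$ we can choose $\eta$ such that $U^\theta\le\varepsilon$ on $\mathcal K_a$, for both values of $a$.

Given two numbers $\lambda_0$ and $e$, put $\lambda=\theta\lambda_0+(1-\theta)(\rho+e)$ and

$$\Phi_a=\lambda/c_a\ \text{ on }[0,\bar t]\times\mathcal B,\qquad \Phi_a=\theta\lambda_0/c_a+(1-\theta)(\phi_a+e)\ \text{ on }\{0\}\times\mathcal X .$$

The two formulas agree on $\{0\}\times\mathcal B$, where $\theta=1$. Extend $\Phi_a$ continuously to $[0,\bar t]\times\mathcal X$. If $|\lambda_0|\le2$ and $|e|=\varepsilon$, then

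$$U^{\Phi_a}=W_a+O(\varepsilon)\quad\text{uniformly on }\mathcal K_a.\tag{D1}$$

In particular, $W_a$ is continuous on $\mathcal K_a$.

For the upper bound, take $(\lambda_0,e)=(2,\varepsilon)$ with $\varepsilon<1$. Then $\Phi_a(0,\cdot)\ge\phi_a+\varepsilon$ and $\lambda\ge\rho+\varepsilon$. By (B1), the pair $(U^{\Phi_0},U^{\Phi_1})$ has $F_a\le-\varepsilon^2$ on $\mathcal B$. Choose a smooth $\psi$ with $\partial_\nu\psi=1$ on $\partial\mathcal X$, and a constant $L>\max_a\|\mathcal L_a\psi\|_\infty$. Set

$$V_a=U_a+\varepsilon'(\psi+Lt),$$

where $U_a$ is an approximation from Lemma C that is within $\varepsilon'$ of $U^{\Phi_a}$. For small enough $\varepsilon'>0$, conditions (a)–(c) of Lemma B hold, and $V_a(0,\cdot)\ge\phi_a$ on $\overline{G_a}$. Lemma B and (D1) show that, with probability tending to one,

$$w_i^{(m)}\le W_{A_i}(mh^2,X_i)+O(\varepsilon)\qquad\text{whenever }(mh^2,X_i)\in\mathcal K_{A_i}.$$

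For the lower bound, use $V_a=U_a-\varepsilon'(\psi+Lt)$ with the following choices.

- If $\rho>0$, take $(\lambda_0,e)=(\varepsilon,-\varepsilon)$, with $\varepsilon$ so small that $2\varepsilon\le\rho$ and $\varepsilon/c_a\le\phi_a-\varepsilon$ everywhere. Then $\varepsilon\le\lambda\le\rho-\varepsilon$, so (B1) gives $F_a\ge\varepsilon^2$ on $\mathcal B$.
- If $\rho\equiv0$, take $(\lambda_0,e)=(-\varepsilon,-\varepsilon)$. Then $\Phi_a\le-\varepsilon$ on $\mathcal B$.

In both cases, $\Phi_a(0,\cdot)\le\phi_a-\varepsilon$ and $U^{\Phi_a}\le1-\varepsilon$. For small $\varepsilon'$, the second part of Lemma B applies and gives the matching lower bound. Since $\varepsilon$ is arbitrary, the theorem holds for $m\le\bar th^{-2}$, for every fixed $\bar t$.

*Step 2: large times.* By (F2), $Z$ lies in $G_{1-a}$ after one unit of time with probability bounded below, from any starting point. Hence

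$$q(t)=\max_a\sup_{x\in\overline{G_a}}\mathbf P_x(\sigma>t)\to0\qquad\text{as }t\to\infty.$$

For any initial function with values in $[0,1]$, we have $|W_a(t,\cdot)-W_a(\infty,\cdot)|\le q(t)$. Fix $\varepsilon\le1/2$, choose $t_0>0$ with $q(t_0)\le\varepsilon$, and put $m_0=\lceil t_0h^{-2}\rceil$.

Suppose that $\rho>0$, and let $\eta_0=\frac12\min_{a,x}\min\{\phi_a(x),\omega_a(x)\}$. For the constant initial function $\eta_0$, the function $W_a$ is at least $3\eta_0/2$ at all times $t\ge t_0$. By Step 1, with probability tending to one,

$$T^{m_0}(\eta_0\mathbf 1)\ge\eta_0\mathbf 1 .$$

Monotonicity then gives $w^{(lm_0)}\ge\eta_0\mathbf 1$ for every integer $l\ge0$. Any $m\ge m_0$ can be written as $lm_0+m'$ with $m_0\le m'<2m_0$, and so

$$T^{m'}(\eta_0\mathbf 1)\le w^{(m)}\le T^{m'}(\mathbf 1).$$

Apply Step 1 with $\bar t=3t_0$ to the initial functions $\eta_0$ and $1$. Both bounds are within $\varepsilon+o_P(1)$ of $W_{A_i}(\infty,X_i)$, uniformly in $i$ and $m'$. They are thus within $2\varepsilon+o_P(1)$ of $W_{A_i}(mh^2,X_i)$.

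If $\rho\equiv0$, then $W_a(\infty,\cdot)=0$, and the same argument works with the trivial lower bound zero. The case $m=\infty$ follows by passing to the limit, which exists by Theorem 1(ii). ∎

## E Proof of the corollaries

*Corollary 1.* Fix $\varepsilon>0$ and consider the patients with $b(X_i)\ge2\varepsilon$. For small $h$, all their neighbors $j$ satisfy $r(X_j)=r(X_i)$ and $b(X_j)\ge\varepsilon$. By Bernstein's inequality, the $K$-weighted proportion of concordant neighbors is $c(X_i)+o_P(1)$, uniformly in $i$.

By Appendix D, $W_a$ is continuous on the compact set $[0,\infty]\times\{x\in\overline{G_a}:b(x)\ge\varepsilon\}$. Theorem 2 then gives

$$\hat\rho_i=\rho_{mh^2}(X_i)+o_P(1),$$

uniformly in these patients and in $m$. Since $w_j\{r(X_j)-A_j\}=0$ for every $j$,

$$r(X_i)-\hat p_i=\frac{\sum_jK_{ij}\{r(X_j)-A_j\}}{(1-\hat\rho_i)\sum_jK_{ij}}=\frac{r(X_i)-\pi(X_i)}{1-\rho_{mh^2}(X_i)}+o_P(1).$$

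Here we used $1-\rho_t\ge1-c$, which is bounded away from zero.

On $\{b\ge2\varepsilon\}$, the functions $(r-\pi)\tau/(1-\rho_t)$, for $t\in[0,\infty]$, form a compact set in the supremum norm. The law of large numbers therefore holds uniformly in $t$. The remaining patients contribute $O[\mathbb P\{b(X)<2\varepsilon\}]+o_P(1)$, because $\hat\rho_i$ and $\hat p_i$ lie in $[0,1]$ and $\tau$ is bounded. Letting $\varepsilon\downarrow0$ proves the first two claims. The third follows from

$$\widehat\Delta^{(m)}-\widehat\Lambda^{(m)}=\frac1n\sum_i\{\hat\mu_0(X_i)+r(X_i)\hat\tau(X_i)-Y_i\},$$

which does not depend on $m$ and converges to $\Gamma$ in probability. ∎

*Corollary 2.* Fix $\varepsilon>0$ and let $m=\lceil\varepsilon h^{-2}\rceil$. Theorem 2 and the uniform continuity of $W_a$ on $\{t\ge\varepsilon\}$ give $\max_i|w_i^{(m+1)}-w_i^{(m)}|\to0$ in probability. Hence $\hat m\le m$ with probability tending to one, and so $\hat mh^2\to0$. As $t\downarrow0$, $\rho_t$ converges to $\rho_0=c\,\phi_r$ locally uniformly off $\mathcal B$. Corollary 1 completes the proof. ∎

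*Corollary 3.* (i) By continuity, $\rho_\infty=\rho$ almost everywhere if and only if $W_a(\infty,\cdot)=\omega_a$ on $\overline{G_a}$ for both $a$. By the strong Markov property and optional stopping, this holds if and only if $\omega_a(Z_{t\wedge\sigma})$ is a martingale from every starting point. By (F1), this is equivalent to

$$\int_0^{t\wedge\sigma}\mathcal L_a\omega_a(Z_u)\,du-\int_0^{t\wedge\sigma}\partial_\nu\omega_a(Z_u)\,d\ell_u=0\qquad\text{for all }t.$$

Condition (2) implies this identity. Conversely, the measures $du$ and $d\ell_u$ are mutually singular, so the identity forces each integral to vanish. Starting at a point of $G_a$ and letting $t\downarrow0$ then gives (2).

Finally,

$$\Delta_\infty-\Delta=\mathbb E\Big[(r-\pi)\Big\{\frac1{1-\rho_\infty}-\frac1{1-\rho}\Big\}\tau\Big],$$

and $r-\pi$ never vanishes. This functional of $\tau$ is thus nonzero unless $\rho_\infty=\rho$ almost everywhere. By Corollary 1, it is the asymptotic bias of both estimators.

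(ii) If $\gamma=\zeta=0$, the $\omega_a$ are constant and (2) holds. Conversely, assume (2). We have

$$\operatorname{logit}\omega_1=\operatorname{logit}\rho-\log\pi^{s=0},\qquad\operatorname{logit}\omega_0=\operatorname{logit}\rho-\log(1-\pi^{s=0}),$$

and therefore $\nabla\operatorname{logit}\omega_a=\gamma-(a-\pi^{s=0})\zeta$.

For a unit vector $e$, let $x_e$ maximize $e^Tx$ over $\mathcal X$, so that $\nu(x_e)=e$. Since $\mathcal B\cap\partial\mathcal X$ is nowhere dense, $x_e$ lies in the closure of $G_a\cap\partial\mathcal X$ for some $a=a_e$. The boundary condition in (2) gives

$$e^T\gamma=\{a_e-\pi^{s=0}(x_e)\}\,e^T\zeta.\tag{E1}$$

Suppose that $\zeta\ne0$, and let $e=\zeta/|\zeta|$. Applying (E1) to $e$ and to $-e$ shows that

$$\pi^{s=0}(x_e)-\pi^{s=0}(x_{-e})=a_e-a_{-e}.$$

The left side lies strictly between $0$ and $1$, while the right side is an integer. Hence $\zeta=0$, and (E1) then gives $\gamma=0$. ∎
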